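\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Xs}{X^\star}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sign}{Sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Exact Error Exponent of the Sub-gradient Method for Robust Matrix Recovery: Initialization Scale, Sample Size, and Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma and Fattahi proved that the sub-gradient method (SubGM), started at a small scale $\alpha$, recovers a rank-$r$ matrix in dimension $d$ up to an error $d\alpha^{\beta}$, even if the rank is over-estimated and a fraction $p<1$ of the $m$ measurements are outliers. Their exponent $\beta$ is close to $2$ once $\bar m=(1-p)^2m$ exceeds $\kappa^4dr^2$ by logarithmic factors, where $\kappa$ is the condition number. We determine the true exponent, with matching lower and upper bounds and for every fixed spectrum, when $d\to\infty$, the search rank is proportional to $d$, the outliers are gross, and both $1-p$ and the normalized step-sizes are polylogarithmically small. It solves an explicit triangular system, and for $\bar m\gg dr$ it satisfies
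\[
\log(2/\beta)\sim\Lambda\sqrt{\pi d/\bar m},
\]
where $\Lambda\in[\sqrt r,r]$ is an explicit function of the spectrum. Hence a constant exponent requires $\bar m\gtrsim dr\min\{r,\log 2\kappa\}$ in the worst case, and this many samples suffice. Either the condition number or one factor of the rank can be removed from the known sample size, but not both. We prove that this lower bound also holds for adaptive step-sizes up to constant size. With fewer samples the exponent stays positive but decays exponentially: at $\bar m\asymp dr$ it can be as small as $e^{-\Theta(\sqrt r)}$, so that the initialization must be doubly exponentially small in $\sqrt r$.
\end{abstract}

\section{Introduction}

In \emph{robust matrix recovery}, one observes $y_i=\inner{A_i}{\Xs}+s_i$ for $i=1,\dots,m$, where $\Xs\in\mathbb R^{d\times d}$ is positive semidefinite with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$, and a fraction $p$ of the noise values $s_i$ are nonzero and possibly huge. When $r$ is unknown, one picks a search rank $r'\ge r$ and applies the sub-gradient method (SubGM) to
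\begin{equation}\label{eq:loss}
\min_{U\in\mathbb R^{d\times r'}}\ f(U)=\frac1m\sum_{i=1}^m\big|y_i-\inner{A_i}{UU^\top}\big| .
\end{equation}
Write $\kappa=\sigma_1/\sigma_r$, and call $\bar m=(1-p)^2m$ the \emph{effective sample size}. For Gaussian measurements, Ma and Fattahi~\cite[Corollary 2]{MF} showed that SubGM with an initial point of scale $\alpha$ reaches
\begin{equation}\label{eq:MF}
\norm{UU^\top-\Xs}_F\lesssim d\alpha^{\beta},\qquad \beta=2-\tilde{O}\big(\kappa r\sqrt{d/\bar m}\big),\qquad\text{provided that }\ \bar m=\tilde\Omega(\kappa^4dr^2).
\end{equation}
The result holds for every $p<1$ and does not depend on $r'$.

The exponent $\beta$ measures how much accuracy a small initialization buys. Accuracy $\eps$ calls for $\alpha=(\eps/d)^{1/\beta}$, and the number of iterations grows with $\log(1/\alpha)$. It is not clear from~\eqref{eq:MF} whether the loss in the exponent is real, which part of $\kappa^4r^2$ is needed to keep it small, or what happens once the formula turns negative. This paper answers the three questions by computing the exponent exactly in the regime of heavy corruption.

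\subsection{Limits of Small Initialization}

Three properties of SubGM explain the answer. We describe them informally here; the proofs come later. Let
\[
w=\sqrt{\pi d/(4\bar m)} .
\]

\noindent\textbf{Property 1: The outliers inflate the residual at a fixed rate.} The sign of a grossly corrupted residual never changes. The outliers therefore add the same random matrix, with spectrum $[-2w,2w]$ after normalization, to every sub-gradient. After a total step length $t$, a large number of unused directions have grown from $\alpha$ to about $\alpha e^{2wt}$.

\medskip
\noindent\textbf{Property 2: Each scale of the spectrum takes its own time.} The sub-gradient sees only the direction of the error. A small eigenvalue of $\Xs$ is nearly invisible until the larger ones have been learned. If the eigenvalues are far apart, this suggests $r$ phases of length $\log(1/\alpha)$ each, and hence $\beta\approx2(1-2wr)$. That would predict outright failure for $\bar m<\pi dr^2$.

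\medskip
\noindent\textbf{Property 3: The waiting signal grows with the residual.} This prediction is wrong. An eigenvector of $\Xs$ is spread over the whole spectrum of the outlier matrix, so it is amplified at the rate $2w$ while it waits. Each phase starts from the current level of the residual, and uses up only a fraction $2w$ of the remaining logarithmic distance. The correct exponent is about $2(1-2w)^r$.

\subsection{Summary of Results}

Our results concern a fixed spectrum as $d\to\infty$, with $r'\asymp d$, polynomially small $\alpha$, and $1-p=1/\mathrm{polylog}(d)$. Thus $m=d\,\mathrm{polylog}(d)$, far below $d^2$. Define
\begin{equation}\label{eq:Lambda}
E_k=\Big(\sum_{i\ge k}\sigma_i^2\Big)^{1/2},\qquad \Lambda_k=E_k\Big(\frac1{\sigma_k}-\frac1{\sigma_{k-1}}\Big),\qquad \Lambda=\sum_{k=1}^r\Lambda_k,\qquad \sigma_0=\infty .
\end{equation}
The number $\Lambda$ equals $\sqrt r$ for a flat spectrum and tends to $r$ as the eigenvalues separate.

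\begin{theorem}[Exact Exponent; Informal]
Suppose that $\bar m\ge Cdr$. There is an explicit $\beta\in(0,2)$, depending only on the spectrum and on $\bar m/d$, with the following property. Over all sufficiently small step-sizes, all choices of sub-gradients and all stopping times, the smallest nuclear-norm error of SubGM is $\min\{1,d\alpha^\beta\}\,d^{o(1)}$. Moreover,
\[
\log(2/\beta)=\Big(1+O\big((dr/\bar m)^{1/4}\big)\Big)\,\Lambda\sqrt{\pi d/\bar m}.
\]
Spectral and random initialization have the same exponent.
\end{theorem}

So the loss in~\eqref{eq:MF} is real, and its coefficient is $2\sqrt\pi\Lambda$ in place of $\tilde O(\kappa r)$. To secure a given exponent $\beta_0$ for all matrices of large rank $r$, one needs $\bar m\sim\pi dr^2/\log^2(2/\beta_0)$. If the condition number is at most $\kappa$, the right order is $dr\min\{r,\log2\kappa\}$. Longer steps do not improve this order.

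\begin{theorem}[Long Steps; Informal]
For every $r$ and $\kappa$ there is a spectrum for which no adaptive rule with normalized step-sizes at most $1/4$ achieves an exponent larger than $C\sqrt{\bar m/(dr\min\{r,\log 2\kappa\})}$.
\end{theorem}

The formal statements are Theorems~\ref{thm:exact}, \ref{thm:law} and~\ref{thm:long}. They are consistent with~\eqref{eq:MF}, whose logarithmic factors force $w\to0$ for a fixed spectrum.

\section{Related Work}

\paragraph{Sample Complexity:} Convergence of SubGM on~\eqref{eq:loss} was proved in~\cite{LZSV} for $r'=r$, and in~\cite{Ding} for $r'>r$ with a sample size that grows with $r'$. Ma and Fattahi~\cite{MF} removed this dependence by means of the Sign-RIP condition. They later showed that the true solutions are strict saddle points when $dr\lesssim m\lesssim dr'$ and $p<1/2$ is constant~\cite{MF2}. That result identifies the unstable directions, but does not say how close a trajectory gets before they take over. For the noiseless $\ell_2$-loss with known rank, the quadratic dependence on $r$ has been removed~\cite{SZ,LH}. In our setting it cannot be removed uniformly over spectra without a loss in the exponent.

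\paragraph{Dependence on the Initialization Scale:} For over-parameterized matrix sensing with the $\ell_2$-loss, upper bounds that are polynomial in $\alpha$ appear in~\cite{LMZ,SS,XSCM}. The lower bounds of~\cite{XDD} concern the rate of convergence in time. The result closest in spirit to ours is due to Matt and St\"oger~\cite{MS}, who found the exact exponent of $\alpha$ in the distance between the limit of a diagonal linear network and the $\ell_1$-minimizer. Their proof uses a variational description of the limit point. Here the measurements do not commute and the best iterate is a transient one, so the whole trajectory must be followed. We know of no earlier lower bound, or exact value, for the loss in the exponent in~\eqref{eq:MF}. Table~\ref{tab} compares the two results.

\paragraph{Trajectory Analysis:} Our proof draws on several known ideas. Incremental learning and its saddle-to-saddle description are studied in~\cite{LLL,Jin,PF}. The Riccati form of the factorized gradient flow is classical, and Bodin and Macris used explicit solutions of this kind for fixed random targets~\cite{BM1,BM2}. Our target moves, because the ratio of signal to noise depends on the current error. The growth rates that appear are the outlier locations of spiked Wigner matrices~\cite{BBP,BGN}. We also use the band form of Bloemendal and Vir\'ag~\cite{BV}, the non-crossing argument of Karlin and McGregor~\cite{KM}, and the monotonicity of double-bracket flows~\cite{Bro}.

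\begin{table}[h]\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
 & Regime & Effective samples & Exponent & Lower bound\\\hline
\cite{MF} & all $p<1$, finite $d$ & $\tilde\Omega(\kappa^4dr^2)$ & $\ge2-\tilde O(\kappa r\sqrt{d/\bar m})$ & none\\\hline
This paper & Assumption~\ref{ass} & $\ge100\pi dr$ & exact; $\log(2/\beta)\approx\Lambda\sqrt{\pi d/\bar m}$ & matching\\\hline
\end{tabular}
\caption{\footnotesize The error exponent of over-parameterized SubGM under outlier noise.}\label{tab}
\end{table}

\section*{Notations}
The operator, Frobenius and nuclear norms are $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$. Singular values $\sigma_i(\cdot)$ and eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order. We write $\tail(X)=\sum_{i>r}\lambda_i(X)$, $[A,B]=AB-BA$, and $\sign(0)=[-1,1]$. The $j$-th exterior power of $A$ is $\wedge^jA$, so that $\norm{\wedge^jA}=\sigma_1(A)\cdots\sigma_j(A)$. For a factor $U$ we put $X=UU^\top$, $\Delta=X-\Xs$, $\tau=\norm\Delta_F$ and $\psi=1/\tau$. The symbols $\lesssim$ and $\asymp$ hide universal constants. From now on, unless stated otherwise, $C$, $c$ and $O(\cdot)$ may depend on the fixed parameters of Assumption~\ref{ass}, and $o(\cdot)$ refers to $d\to\infty$, uniformly over runs and times.

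\section{Our Framework}

\subsection{Setting}

\begin{assumption}\label{ass}
Fix $r$, the eigenvalues $\sigma_1\ge\dots\ge\sigma_r>0$, and numbers $0<w\le1/(20\sqrt r)$, $a>1/2$ and $0<c_0\le1$. Let $b$ be a sufficiently large constant depending on them. Let $d\to\infty$, $\alpha=d^{-a}$ and $L=\log(1/\alpha)$.
\begin{itemize}
\item[-] $\Xs$ is deterministic, and the $A_i$ have i.i.d.\ standard Gaussian entries.
\item[-] $1-p=L^{-b}$ and $m=\lceil\pi d/(4w^2(1-p)^2)\rceil$. The $s_i$ are i.i.d.\ and independent of the $A_i$. Each is zero with probability $1-p$, and otherwise has magnitude at least $e^{L^3}$.
\item[-] $c_0d\le r'\le d$. Either $U_0$ has i.i.d.\ $N(0,\alpha^2/d)$ entries, independent of the data, or it is the spectral point of~\cite{MF}. In the latter case $\alpha^{-2}U_0U_0^\top$ is the positive part of $\frac1m\sum_i\sign(y_i)\bar A_i$, truncated to its $r'$ largest eigenvalues, where $\bar A_i=(A_i+A_i^\top)/2$.
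\end{itemize}
\end{assumption}

The size of the outliers serves only to freeze the signs of the corrupted residuals. Outliers of magnitude $d^3$ produce the same iterates for as long as $\tau\le d$.

Let $\varphi=(1-p)\sqrt{2/\pi}$. A step of SubGM with step-size $\eta_n$ reads
\begin{equation}\label{eq:step}
U_{n+1}=(I+h_nM_n)U_n,\qquad h_n=2\varphi\eta_n,\qquad M_n\in-\frac1{m\varphi}\sum_{i=1}^m\sign\big(\inner{A_i}{\Delta_n}-s_i\big)\bar A_i .
\end{equation}

\begin{definition}[Runs]
A \emph{run} is any finite or infinite sequence~\eqref{eq:step} with $0<h_n\le1/4$ and $\sum_nh_n\le L^2$. The step-sizes and sub-gradients may depend on anything, including $\Xs$. The run is \emph{fine} if $h_n\le L^{-b}$ for all $n$.
\end{definition}

We join the iterates linearly. At time $t=h_0+\dots+h_{n-1}+u$, with $0\le u\le h_n$, put $U(t)=(I+uM_n)U_n$. Then
\begin{equation}\label{eq:interp}
\dot U=\chi_u(M_n)\,U,\qquad \chi_u(x)=\frac{x}{1+ux}.
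\end{equation}

\subsection{A Band Model for the Sub-differential}

Sign-RIP bounds the deviation of $M_n$ from $-\Delta_n/\tau_n$. To find the exponent we must identify this deviation. Let $W$ be the symmetric matrix whose only nonzero entries are
\[
W_{i,i+r}=W_{i+r,i}=w\sqrt{1-i/d},\qquad 1\le i\le d-r .
\]
Note that $\norm W\le 2w$. Put $\zeta=L^{-b/4}$.

\begin{proposition}[Band model]\label{prop:model}
With probability tending to one, there is an orthonormal basis, depending only on the data, in which $\Xs=\mathrm{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)$ and every step of every run satisfies
\begin{equation}\label{eq:model}
\norm{M_n}\le2,\qquad \norm{M_n-W}_F\le C\zeta\sqrt d,\qquad \Big\lVert M_n-W+\frac{\Delta_n}{\tau_n}\Big\rVert\le C\zeta\,\frac{\norm{\Delta_n}_*}{\tau_n}\quad(\tau_n\ne0).
\end{equation}
The same bounds hold at the point $U=0$. The spectral distribution of $W$ tends to the semicircle law on $[-2w,2w]$.
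\end{proposition}

In particular $\norm{M_n}\ge w/2$. The schedule of~\cite{MF} thus has $h_n=O(\eta\rho^n)$ and $\sum_nh_n=O(L)$. It generates a run for every $\eta$ allowed there, and a fine run if $\eta\le L^{-b-1}$.

The matrix $W+\psi\Xs$ splits into $r$ tridiagonal blocks with nonnegative entries. We call them \emph{chains}. Chain $j$ lives on the coordinates $j,j+r,j+2r,\dots$, and the eigenvalue $\sigma_j$ enters only through its first diagonal entry. Nonnegativity rules out cancellations when $\psi$ changes with time, which is how we prove Property 3.

\subsection{The Initial Point}

Let $N_0=W+\Xs/E_1$ and $t_0=\frac14\log(1/\zeta)=o(L)$. After time $t_0$, both initializations cover the top of the spectrum of $N_0$. This is a version of the principle that a small random start imitates a spectral one~\cite{SS}.

\begin{lemma}\label{lem:init}
There are $w_2\in(0,2w)$ and $c>0$, independent of $b$, such that the following holds with probability tending to one. Let $\Pi_2$ be the spectral projector of $N_0$ onto $[w_2,\infty)$. Every run satisfies $\norm{U(t)}=\alpha d^{o(1)}$ for $t\le t_0$. If it reaches time $t_0$, there is a matrix $B$ with
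\[
\norm B\le\alpha^{-1}d^{o(1)},\qquad\norm{U(t_0)B-\Pi_2}\le C\zeta^c .
\]
\end{lemma}

All later statements are deterministic on the events of Proposition~\ref{prop:model} and Lemma~\ref{lem:init}.

\begin{lemma}\label{lem:bounded}
If $\max_{i\le n}\tail(X_i)=o(1)$, then $\tr X(t)\le25\sqrt rE_1$ until the end of step $n$.
\end{lemma}

These three results are proved in Appendix~\ref{app:model}.

\section{Growth of the Residual}

Define the \emph{residual level} $\nu(t)$ by $\nu(0)=\alpha$ and $\dot\nu=\chi_u(2w)\nu$. At iteration $n$ it equals $\alpha\prod_{i<n}(1+2wh_i)$. For a fine run, $\nu(t)=(1+o(1))\alpha e^{2wt}$.

\begin{proposition}[Residual dynamic]\label{prop:res}
At every time of every run, $\norm{\Delta(t)}_*\ge\min\{1,d\nu(t)^2\}\,d^{-o(1)}$.
\end{proposition}

The proof is in Appendix~\ref{app:res}. No choice of steps or sub-gradients can therefore suppress the residual, and it remains to find out how long SubGM needs to learn the signal.

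\section{The Exact Exponent}

We first define the exponent. Let
\[
\gamma(\theta)=\theta+w^2/\theta\quad(\theta\ge w),\qquad\qquad\gamma(\theta)=2w\quad(0\le\theta\le w).
\]
For $k=1,\dots,r$, let $\psi_k=\sqrt{x_k}/E_k$, where $x_k$ is the larger root of
\begin{equation}\label{eq:quad}
x^2-\big(1-2(k-1)w^2\big)x+3w^4E_k^2\sum_{i<k}\sigma_i^{-2}=0 .
\end{equation}
The constant term is at most $3w^4r^2$. Hence $1-3rw^2\le x_k\le1$, and the other root is below $10^{-4}$.

\begin{definition}[Error exponent]\label{def:beta}
Let $t_1,\dots,t_r$ solve the triangular system
\begin{equation}\label{eq:tri}
\sum_{i=1}^kt_i\,\gamma(\sigma_k\psi_i)=1,\qquad k=1,\dots,r .
\end{equation}
Put $T=t_1+\dots+t_r$ and $\beta=2-4wT$.
\end{definition}

As we will see, the error stays near $1/\psi_k$ for a time $t_kL$ while the $k$-th eigenvalue is being learned. For a flat spectrum, $\beta=2(1-w\sqrt r)^2/(1+rw^2)$.

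Consider a fine run and fix $0<\eps_0<2a-1$. Let $\bar t$ be the first time at which one of the following occurs:
\[
\text{(S1) the run ends;}\quad\text{(S2) }d\alpha^2e^{4wt}=d^{-\eps_0};\quad\text{(S3) }\tau=\sigma_r/10;\quad\text{(S4) }\tail(X)=d^{-\eps_0/2}.
\]
Then $\bar t\le L/(2w)$. By Lemma~\ref{lem:init}, only (S1) can occur before $t_0+1$, and we disregard such short runs, whose error stays above $\sigma_r/2$. For $t\le\bar t$ let
\[
g_j(t)=-L+\int_0^t\gamma\big(\sigma_j\psi(t')\big)\,dt'\quad(1\le j\le r+1,\ \sigma_{r+1}=0),\qquad k(t)=\#\{j\le r:g_j(t)>0\}.
\]

\begin{proposition}[Signal dynamics]\label{prop:signal}
For $t\le\bar t$ and $j\le r+1$, we have $\sigma_j(U(t))\le e^{g_j(t)+o(L)}$. Moreover,
\begin{equation}\label{eq:vol}
\int_0^{\bar t}\psi\tr X\,dt\ \ge\ \sum_{j=1}^r\max\{g_j(\bar t),0\}-o(L).
\end{equation}
\end{proposition}

The first statement says that no eigenvalue is learned early. Inequality~\eqref{eq:vol} implies that none is learned late, and it takes the place of an analysis of the escape from each saddle point.

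\begin{proposition}[Plateaus]\label{prop:plateau}
Outside a subset of $[0,\bar t]$ of measure $o(L)$, we have $k(t)<r$ and $\psi(t)=\psi_{k(t)+1}+o(1)$.
\end{proposition}

The last phase is governed by the model loss $F=\tau-\inner W\Delta$.

\begin{proposition}[Local descent]\label{prop:local}
In a fine run, suppose that $\tail(X_n)\le\delta=o(1)$. Then
\begin{equation}\label{eq:F}
\norm{\Delta_n}_*\le\sqrt{2r}(\tau_n+\delta)+\delta,\qquad0.85\,\tau_n-\delta\le F_n\le1.15\,\tau_n+\delta .
\end{equation}
There is a constant $C_1$ such that $C_1(h_n+\delta)\le\tau_n\le\sigma_r/4$ implies $F_{n+1}\le F_n-\sigma_rh_n/5$.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:dyn}. They lead to our main result.

\begin{theorem}[Exact Exponent]\label{thm:exact}
Under Assumption~\ref{ass}, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] \textbf{Lower bound.} Every iterate of every fine run satisfies
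\[
\sqrt d\,\norm{U_nU_n^\top-\Xs}_F\ \ge\ \norm{U_nU_n^\top-\Xs}_*\ \ge\ \min\{1,d\alpha^\beta\}\,d^{-o(1)} .
\]
\item[(b)] \textbf{Upper bound.} Fix $\eps>0$ with $a(\beta-\eps)>1$. Let $h_n=h\rho^n$, where $h\le L^{-b}$ and $h/(1-\rho)=(T+\eps/6)L$. For any choice of sub-gradients and all $n\ge3L/(1-\rho)=O(L^2/h)$,
\[
\norm{U_nU_n^\top-\Xs}_F\ \le\ \norm{U_nU_n^\top-\Xs}_*\ \le\ d\alpha^{\beta-\eps}.
\]
\end{itemize}
\end{theorem}

With $h=L^{-b}$, the optimal exponent is thus approached in polylogarithmically many iterations. The next theorem evaluates it. Its constants are universal.

\begin{theorem}[Exponential Law]\label{thm:law}
We always have $t_k\ge0$ and $0<\beta<2$. If $w\sqrt r\le10^{-3}$, then
\[
\log(2/\beta)=2w\Lambda\Big(1+O\big((w\sqrt r)^{1/2}\big)\Big).
\]
Moreover, $\sqrt r\le\Lambda\le\min\{r,\,2\sqrt{r\log_2(2\kappa)}\}$.
\end{theorem}

Given $r$ and $\kappa$, let $J=\min\{r,\lfloor\log_2(2\kappa)\rfloor\}$. The \emph{dyadic spectrum} consists of $r$ eigenvalues taking the values $1,\frac12,\dots,2^{1-J}$, each with multiplicity $\lfloor r/J\rfloor$ or $\lceil r/J\rceil$. Every level contributes at least $\frac12\sqrt{\lfloor r/J\rfloor}$ to~\eqref{eq:Lambda}, so $\Lambda\ge\sqrt{rJ/8}$. Also, $\Lambda\to r$ when all the ratios $\sigma_{k-1}/\sigma_k$ tend to infinity. Together with Theorem~\ref{thm:law}, this gives the following.

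\begin{corollary}[Sample Size versus Exponent]
Suppose that $w\sqrt r\le10^{-3}$.
\begin{itemize}
\item[-] The smallest exponent over spectra of rank $r$ and condition number at most $\kappa$ satisfies
\[
\log(2/\beta)\asymp\sqrt{dr\min\{r,\log2\kappa\}/\bar m}.
\]
\item[-] Fix $\beta_0\in(0,2)$. As $r\to\infty$, the least value of $\bar m/d$ for which $\beta\ge\beta_0$ on all spectra of rank $r$ is $(\pi+o(1))\,r^2/\log^2(2/\beta_0)$.
\end{itemize}
\end{corollary}

For instance, the rule $\alpha=\eps/d$ of~\cite[Theorem 2]{MF} corresponds to $\beta_0=1$. A version of that rule that is free of the condition number needs $\bar m\approx6.54\,dr^2$.

\section{Long Step-sizes}

The exact formula uses fine runs. A cruder argument shows that the order of the sample size cannot be improved by any run.

\begin{theorem}[Lower Bound for All Runs]\label{thm:long}
Take the dyadic spectrum in Assumption~\ref{ass}, and let $\beta'=15/(w\sqrt{rJ})$. Suppose that $\beta'<2$ and $a\beta'>2$. With probability tending to one, every iterate of every run satisfies
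\[
\norm{U_nU_n^\top-\Xs}_*\ge d^{1-o(1)}\alpha^{\beta'} .
\]
\end{theorem}

Theorems~\ref{thm:exact}, \ref{thm:law} and~\ref{thm:long} are proved in Appendix~\ref{app:main}.

\section{Concluding Remarks}

Over-estimating the rank has a cost, and we have measured it through the exponent that converts the initialization scale into accuracy. The exponent is governed by the single quantity $\Lambda\sqrt{d/\bar m}$, and it decays exponentially in this quantity. Two questions remain open.

\medskip
\noindent\textbf{Constant corruption probability:} Our lower bounds limit any guarantee that, like~\eqref{eq:MF}, is stated for all $p<1$ in terms of $\bar m$. They do not give the exponent at a fixed value such as $p=0.1$. There the clean measurements produce fluctuations comparable to $W$, and these change along the trajectory. We also do not treat ranks that grow with $d$.

\medskip
\noindent\textbf{The exponent for long steps:} Theorem~\ref{thm:long} bounds the exponent by $O(1/(w\Lambda))$ on the dyadic spectrum, while fine runs achieve about $2e^{-2w\Lambda}$. We do not know whether long steps can exploit this gap.

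\begin{thebibliography}{99}\small
\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 2005.
\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 2011.
\bibitem{BV} A. Bloemendal and B. Vir\'ag. Limits of spiked random matrices II. \emph{Ann. Probab.} 44:2726--2769, 2016.
\bibitem{BM1} A. Bodin and N. Macris. Rank-one matrix estimation: analytic time evolution of gradient descent dynamics. arXiv:2105.12257.
\bibitem{BM2} A. Bodin and N. Macris. Gradient flow on extensive-rank positive semi-definite matrix denoising. arXiv:2303.09474.
\bibitem{Bro} R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.}, 1991.
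\bibitem{Ding} L. Ding, L. Jiang, Y. Chen, Q. Qu, and Z. Zhu. Rank overspecified robust matrix recovery: subgradient method and exact recovery. arXiv:2109.11154.
\bibitem{Jin} J. Jin, Z. Li, K. Lyu, S. S. Du, and J. D. Lee. Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. \emph{ICML}, 2023.
\bibitem{KM} S. Karlin and J. McGregor. Coincidence probabilities. \emph{Pacific J. Math.}, 1959.
\bibitem{LZSV} X. Li, Z. Zhu, A. M.-C. So, and R. Vidal. Nonconvex robust low-rank matrix recovery. arXiv:1809.09237.
\bibitem{LMZ} Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem{LH} Z. Li and M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
\bibitem{LLL} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. \emph{ICLR}, 2021.
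\bibitem{MF} J. Ma and S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. arXiv:2202.08788.
\bibitem{MF2} J. Ma and S. Fattahi. Can learning be explained by local optimality in robust low-rank matrix recovery? arXiv:2302.10963.
\bibitem{MS} H. Matt and D. St\"oger. Linear regression with overparameterized linear neural networks: tight upper and lower bounds for implicit $\ell^1$-regularization. arXiv:2506.01143.
\bibitem{PF} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}, 2023.
\bibitem{PV} Y. Plan and R. Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete Comput. Geom.}, 2014.
\bibitem{SS} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. \emph{NeurIPS}, 2021.
\bibitem{SZ} D. St\"oger and Y. Zhu. Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.
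\bibitem{XDD} N. Xiong, L. Ding, and S. S. Du. How over-parameterization slows down gradient descent in matrix sensing: the curses of symmetry and initialization. arXiv:2310.01769.
\bibitem{XSCM} X. Xu, Y. Shen, Y. Chi, and C. Ma. The power of preconditioning in overparameterized low-rank matrix sensing. arXiv:2302.01186.
\end{thebibliography}

\appendix

\section{Proofs of the Main Theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Phase 1: Eigenvalue learning.} By Proposition~\ref{prop:signal} with $j=r+1$,
\begin{equation}\label{eq:tail}
\tail(X(t))\le d\,\sigma_{r+1}(U(t))^2\le d^{1+o(1)}\alpha^2e^{4wt}\le d^{-\eps_0+o(1)}\qquad(t\le\bar t).
\end{equation}
Hence (S4) does not occur.

The functions $g_1\ge\dots\ge g_r$ are increasing, so the sets $\{t\le\bar t:k(t)=k-1\}$ are consecutive intervals, possibly empty. Let $\hat t_kL$ be their lengths. Proposition~\ref{prop:plateau} gives $\hat t_{r+1}=o(1)$. For $k\le r$, we have $g_k\le0$ at the end of the $k$-th interval, with equality if that interval ends before $\bar t$. By Proposition~\ref{prop:plateau} again,
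\[
\sum_{i\le k}\hat t_i\,\gamma(\sigma_k\psi_i)\le1+o(1),
\]
with equality up to $o(1)$ if the interval ends before $\bar t$. Compare this with~\eqref{eq:tri} and use induction on $k$. We get $\hat t_k=t_k+o(1)$ for the intervals that end before $\bar t$, and $\hat t_k\le t_k+o(1)$ for the next one. The remaining ones have length zero. Since $t_k\ge0$ by Theorem~\ref{thm:law},
\begin{equation}\label{eq:short}
\hat t_k\le t_k+o(1)\quad\text{for all }k\le r,\qquad\text{and so}\qquad\bar t\le(T+o(1))L .
\end{equation}
Suppose that (S3) occurs at $\bar t$. Then $\lambda_r(X(\bar t))\ge0.9\sigma_r$, and Proposition~\ref{prop:signal} gives $g_r(\bar t)\ge-o(L)$. This means that
\[
\sum_{i\le r}\hat t_i\gamma(\sigma_r\psi_i)\ge1-o(1)=\sum_{i\le r}t_i\gamma(\sigma_r\psi_i)-o(1).
\]
All inequalities in~\eqref{eq:short} are then tight. Therefore
\begin{equation}\label{eq:hit}
\text{(S3) can occur only at }\bar t=(T+o(1))L .
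\end{equation}

\paragraph{The lower bound.} Up to time $\bar t$ the error is at least $\sigma_r/10$. If the run continues after $\bar t$, then (S2) or (S3) has occurred. Since $\alpha^2e^{4wTL}=\alpha^\beta$, it follows from~\eqref{eq:hit} that $d\nu(t)^2\ge\min\{d^{-\eps_0},d\alpha^\beta\}d^{-o(1)}$ for $t\ge\bar t$. Part (a) follows from Proposition~\ref{prop:res}, because $\eps_0$ is arbitrarily small.

\paragraph{Phase 2: Local convergence.} For part (b), choose $\eps_0<a\beta-1$. By~\eqref{eq:short}, neither (S1) nor (S2) occurs at $\bar t$. So (S3) occurs, at $\bar t=(T+o(1))L$. The remaining time is $(\eps/6+o(1))L$, during which singular values grow at rate at most $2$. By~\eqref{eq:tail}, all later iterates satisfy
\[
\tail(X_n)\le\delta:=d\alpha^{\beta-5\eps/6}=o(1).
\]
Let $R_n=\sum_{i\ge n}h_i$, and let $n_0$ be the first iteration at or after $\bar t$. We claim that, for a suitable constant $C_2$,
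\begin{equation}\label{eq:ind}
F_n\le\min\{\sigma_r/8,\ \sigma_rR_n/5+C_2\delta\}\qquad(n\ge n_0).
\end{equation}
At $n_0$ this follows from~\eqref{eq:F}, since $\tau_{n_0}\le\sigma_r/10+o(1)$ and $R_{n_0}\to\infty$. If it holds at $n$, then $\tau_n\le\sigma_r/4$. When $\tau_n\ge C_1(h_n+\delta)$, Proposition~\ref{prop:local} gives~\eqref{eq:ind} at $n+1$. Otherwise $\tau_{n+1}\le C(h_n+\delta)$, so $F_{n+1}\le C_2(h_n+\delta)$. This also gives~\eqref{eq:ind}, because $h_n=(1-\rho)R_{n+1}/\rho=o(R_{n+1})$.

For $n\ge3L/(1-\rho)$ we have $R_n\le CL\alpha^3\le\delta$, and in particular $n\ge n_0$. Then~\eqref{eq:F} and~\eqref{eq:ind} give $\norm{\Delta_n}_*\le C\delta\le d\alpha^{\beta-\eps}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:law}}

This proof uses only Definition~\ref{def:beta}. Put $\eps=w\sqrt r$, $\ell_k=1-2w\sum_{i\le k}t_i$ and $z_k=\sum_{i\le k}t_i\psi_i$. Then $\beta=2\ell_r$. The function $\mu=\gamma-2w$ is nonnegative, nondecreasing, convex and $1$-Lipschitz, and $\mu(0)=0$. By~\eqref{eq:tri},
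\[
\ell_k=\sum_{i\le k}t_i\,\mu(\sigma_k\psi_i),\qquad t_k\gamma(\sigma_k\psi_k)=\sum_{i<k}t_i\big[\mu(\sigma_{k-1}\psi_i)-\mu(\sigma_k\psi_i)\big]\quad(k\ge2).
\]
Hence $t_k\ge0$ by induction. Convexity and the Lipschitz bound give
\begin{equation}\label{eq:two}
\Big(1-\frac{\sigma_k}{\sigma_{k-1}}\Big)\ell_{k-1}\ \le\ t_k\gamma(\sigma_k\psi_k)\ \le\ \Big(1-\frac{\sigma_k}{\sigma_{k-1}}\Big)\sigma_{k-1}z_{k-1}.
\end{equation}
This also holds for $k=1$ if we read $\ell_0=\sigma_0z_0=1$. The bounds on $x_k$ give
\begin{equation}\label{eq:theta}
1-3\eps^2\le\psi_kE_k\le1,\qquad\sigma_k\psi_k\ge\frac{0.99}{\sqrt r}>w,\qquad1\le\frac{\gamma(\sigma_k\psi_k)}{\sigma_k\psi_k}\le1+2\eps^2 .
\end{equation}
Suppose that $\ell_{k-1}>0$. If $\sigma_k=\sigma_{k-1}$, then $t_k=0$ and $\ell_k=\ell_{k-1}$. Otherwise $t_k>0$ and $\ell_k\ge t_k\mu(\sigma_k\psi_k)>0$. Thus $0<\beta<2$.

Now let $\eps\le10^{-3}$. We show that the two sides of~\eqref{eq:two} nearly agree. Put $S_k=\sum_{i\le k}t_i\psi_i\sqrt{\sigma_i}$. We claim that
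\begin{equation}\label{eq:S}
S_k\le3z_k\sqrt{\sigma_k}\qquad\text{and}\qquad\ell_k\ge(1-5\sqrt\eps)\,\sigma_kz_k .
\end{equation}
The first inequality implies the second. Indeed, $\theta-\mu(\theta)\le\min\{\theta,2w\}\le\sqrt{2w\theta}$, so~\eqref{eq:theta} yields
\[
\sigma_kz_k-\ell_k\le\sum_{i\le k}t_i\psi_i\sqrt{2w\sigma_k/\psi_i}\le\sqrt{2.03\,\eps\sigma_k}\;S_k .
\]
The first inequality is clear for $k=1$. Assume~\eqref{eq:S} at $k-1$, and let $x=\sigma_{k-1}/\sigma_k$. By~\eqref{eq:two} and~\eqref{eq:theta},
\[
t_k\psi_k\ge\tfrac34(x-1)z_{k-1}\ge\tfrac32(\sqrt x-1)z_{k-1}.
\]
Hence $S_k\le\sqrt{\sigma_k}\,(3\sqrt x\,z_{k-1}+t_k\psi_k)\le3z_k\sqrt{\sigma_k}$, which proves the claim.

Combining~\eqref{eq:two}--\eqref{eq:S}, we obtain $t_k=(1+O(\sqrt\eps))\Lambda_k\ell_{k-1}$. Thus $\ell_k/\ell_{k-1}=1-2w\Lambda_k(1+O(\sqrt\eps))$. Since $w\Lambda_k\le\eps$, taking logarithms and summing proves the formula for $\beta$.

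Finally, $\Lambda=\int_0^\infty\norm{v(x)}_2\,dx$, where $v_i(x)=\sigma_i\mathbf 1\{x<1/\sigma_i\}$. Each $v_i$ has integral one, so $\sqrt r\le\Lambda\le r$ by the triangle inequality. Split the eigenvalues into at most $\log_2(2\kappa)$ classes, each of ratio at most $2$. A class of size $n$ contributes at most $2\sqrt n$ to the integral. By Cauchy--Schwarz, $\Lambda\le2\sqrt{r\log_2(2\kappa)}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:long}}

Let $\ell=\beta'L/4$ and $\tilde\nu(t)=(\norm{U_0}/\alpha)e^{t\sqrt\zeta}\nu(t)=\nu(t)d^{o(1)}$. At times with $\tilde\nu\ge e^{-2\ell}$, the theorem follows from Proposition~\ref{prop:res}. The other times satisfy $t\le L/(1.9w)$, since $\chi_u(2w)\ge1.9w$. For these we show that $\sigma_r(U(t))\le e^{-\ell}$, so that the error is at least $\sigma_r/2$.

Consider the total lead of the singular values over the residual level, each capped at $\ell$:
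\[
\Psi(t)=\sum_i\min\Big\{\ell,\ \max\Big\{0,\ \log\frac{\sigma_i(U(t))}{\tilde\nu(t)}\Big\}\Big\}.
\]
It is Lipschitz, and $\Psi(0)=0$. As long as $\Psi<r\ell$, we have $\sigma_r(U)\le\tilde\nu e^\ell\le e^{-\ell}$. Then $\tau\ge\sigma_r/2$, and $\tail(X)\le de^{-2\ell}=o(1)$ because $a\beta'>2$. Lemma~\ref{lem:bounded} and~\eqref{eq:model} now give
\begin{equation}\label{eq:Mup}
M_n\preceq(2w+\sqrt\zeta)I+\Xs/\tau_n .
\end{equation}
Consider a time $t$ in step $n$. Let $P$ project onto the left singular vectors of $U(t)$ with singular values in $(\tilde\nu,\tilde\nu e^\ell)$, and let $\tilde P$ project onto the range of $(I+uM_n)P$. By~\eqref{eq:interp} and the concavity of $\chi_u$, for almost every $t$,
\[
\dot\Psi=\tr\big[(\chi_u(M_n)-\chi_u(2w)-\sqrt\zeta)P\big]\le\chi_u'(2w)\tr\big[(M_n-2w-\sqrt\zeta)P\big]\le\tr(\Xs\tilde P)/\tau_n .
\]
Here we used $0<\chi_u'(2w)\le1$, the bound~\eqref{eq:Mup}, and $\tr(M_nP)\le\tr(M_n\tilde P)$. The last fact follows from~\eqref{eq:bracket} below with $S=M_n$.

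A unit vector in the range of $\tilde P$ has the form $x=(I+uM_n)y$ with $y=Py$ and $\norm y\le2$. Hence $\norm{U_n^\top x}=\norm{U(t)^\top y}\le2e^{-\ell}$, and so $\norm{\Xs\tilde P}_F\le\tau_n+o(1)$. Writing $a_i=\tilde P_{ii}\in[0,1]$, this says that $\sum_i\sigma_i^2a_i\le(1+o(1))\tau_n^2$. For the dyadic spectrum and any $\sigma>0$,
\[
\tr(\Xs\tilde P)\le\frac1\sigma\sum_{\sigma_i>\sigma}\sigma_i^2a_i+\sum_{\sigma_i\le\sigma}\sigma_i\le\frac{(1+o(1))\tau_n^2}\sigma+\frac{4r\sigma}J .
\]
Optimizing over $\sigma$ gives $\dot\Psi\le(4+o(1))\sqrt{r/J}$. Thus $\Psi\le2.2\sqrt{r/J}\,L/w$, whereas $r\ell=3.75\sqrt{r/J}\,L/w$. So $\Psi$ never reaches $r\ell$ at the times considered. \hfill$\square$

\section{Proofs of the Band Model}\label{app:model}

\subsection{Preliminaries}

Besides the semicircle law and the standard bounds on the extreme singular values of Gaussian matrices, we use two published facts.

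\begin{lemma}[{\cite[Theorem 2.3 and (2.3)]{BV}}]\label{lem:BV}
Let $G$ be a $d\times d$ GOE matrix with off-diagonal variance one. There is an orthogonal matrix $O$, fixing the first $r$ coordinate vectors, such that the $(i,j)$ entry of $OGO^\top$, for $i\ge j$, is $N(0,2)$ if $i=j$, is $N(0,1)$ if $j<i<j+r$, has the chi distribution with $d-i+1$ degrees of freedom if $i=j+r$, and is zero otherwise.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.1]{PV}}]\label{lem:PV}
Let $\mathcal K$ be a subset of the Euclidean unit ball, and let $a_1,\dots,a_n$ be independent standard Gaussian vectors. With probability at least $1-2e^{-nx^2/2}$,
\[
\sup_{v\in\mathcal K}\Big|\frac1n\sum_{i=1}^n|\inner{a_i}v|-\sqrt{2/\pi}\,\norm v_2\Big|\le\frac4{\sqrt n}\,\mathbb E\sup_{v\in\mathcal K}|\inner{a_1}v|+x .
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:model}}

Condition on the noise, and let $\mathcal I=\{i:s_i=0\}$. With probability tending to one, $|\mathcal I|=(1+O(d^{-1/3}))(1-p)m$, which is of order $dL^b$.

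\paragraph{The outliers.} The matrix $W_{\rm out}=\frac1{m\varphi}\sum_{i\notin\mathcal I}\sign(s_i)\bar A_i$ is a GOE matrix with off-diagonal variance
\[
\frac{m-|\mathcal I|}{2m^2\varphi^2}=(1+O(L^{-b}))\frac{w^2}d .
\]
Diagonalize $\Xs$ and apply Lemma~\ref{lem:BV}. With probability tending to one, every Gaussian entry of the band is $O(\sqrt{\log d})$, and every chi variable is within $O(\sqrt{\log d})$ of the square root of its number of degrees of freedom. Each row has at most $2r+1$ nonzero entries. Hence $\norm{W_{\rm out}-W}\le C\zeta$ in the new basis. This also gives the semicircle law for $W$.

\paragraph{The clean measurements.} For symmetric $D$, let $\mathcal N(D)=\frac1{m\varphi}\sum_{i\in\mathcal I}|\inner{\bar A_i}D|$. Apply Lemma~\ref{lem:PV} to the nuclear-norm ball, using $\mathbb E\norm{\bar A_i}\le C\sqrt d$. We obtain
\begin{equation}\label{eq:N}
\big|\mathcal N(D)-\norm D_F\big|\le C\zeta^2\norm D_*\qquad\text{for all symmetric }D .
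\end{equation}
Let $Q\in\partial\mathcal N(\Delta)$. Then $\inner QH\le\mathcal N(H)$ for all symmetric $H$. By~\eqref{eq:N}, $\norm Q\le1+C\zeta^2$ and $\norm Q_F\le1+C\zeta^2\sqrt d$. If $\Delta\neq0$, then $Q$ is also a sub-gradient at $D=\Delta/\tau$. For $H=\pm xx^\top$ with $\norm x=1$,
\[
\zeta\inner QH\le\mathcal N(D+\zeta H)-\mathcal N(D)\le\zeta\inner DH+C\zeta^2\norm D_* .
\]
Hence $\norm{Q-D}\le C\zeta\norm D_*$.

\paragraph{Conclusion.} If $\max_i|\inner{A_i}{\Delta_n}|<e^{L^3}$, then $M_n=W_{\rm out}-Q$ for some $Q\in\partial\mathcal N(\Delta_n)$, and~\eqref{eq:model} follows. This condition holds at $U=0$, and along every run by induction. Indeed, $\max_i\norm{A_i}_F\le2d$ and $\norm{U_0}\le1$ with probability tending to one, and the bound $\norm{M_i}\le2$ at the earlier steps gives $\norm{U_n}\le e^{2L^2}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:init}}

Let $\hat N=\frac1{m\varphi}\sum_i\sign(y_i)\bar A_i$. This is the matrix $M$ at $U=0$, so $\norm{\hat N-N_0}\le C\zeta$. By the semicircle law, we can fix $0<w_0<w_1<w_2<2w$ such that $N_0$ and $\hat N$ each have at most $c_0d/2$ eigenvalues above $w_0$. Let $\Pi_1$ be the spectral projector of $N_0$ onto $[w_1,\infty)$. We claim that
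\begin{equation}\label{eq:cover}
\norm{U_0}=\alpha d^{o(1)},\qquad\Pi_1U_0U_0^\top\Pi_1\succeq c\norm{U_0}^2\,\Pi_1 .
\end{equation}
For the spectral point, this follows from $\alpha^2\varphi(\hat N-w_0I)\preceq U_0U_0^\top\preceq2\alpha^2\varphi I$. For the random point, it follows from the singular value bounds for Gaussian matrices, since $\Pi_1$ is independent of $U_0$ and has rank at most $r'/2$. By~\eqref{eq:cover}, there is $B_1$ with $\Pi_1U_0B_1=\Pi_1$ and $\norm{B_1}\le C/\norm{U_0}$.

For $t\le t_0$ we have $\norm{U(t)}=e^{O(t_0)}\norm{U_0}$, so $\tr X(t)\le d^{1-2a+o(1)}$. Thus $\norm{M_n-N_0}\le C\zeta$ during this time. Let $q(x)=\prod_n(1+h_nx)$, taken over the steps up to time $t_0$, with the last one truncated. Telescoping gives
\[
\norm{U(t_0)-q(N_0)U_0}\le C\zeta t_0e^{2t_0}\norm{U_0}.
\]
The function $q$ is positive and increasing on $[-2,2]$, and $q(w_2)\ge1$. Put $B=B_1q(N_0)^{-1}\Pi_2$. Then $\Pi_1q(N_0)U_0B=\Pi_2$, while
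\[
\norm{(I-\Pi_1)q(N_0)U_0B}\le C\,q(w_1)/q(w_2)\le Ce^{-(w_2-w_1)t_0/2}.
\]
Both errors are $O(\zeta^c)$ by the choice of $t_0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bounded}}

We have $\tr X_i\le\sqrt r\norm{X_i}_F+o(1)$ and $\tr X_0=o(1)$. If $\norm{X_i}_F<10E_1$, the bound holds during step $i$, because a step multiplies the trace by at most $9/4$. Otherwise $\norm{\Delta_i}_*\le C\tau_i$ and $\inner{\Delta_i}{X_i}/\tau_i\ge\norm{X_i}_F-2E_1$. By~\eqref{eq:model} and $2w\sqrt r\le0.1$,
\[
\inner{M_i}{X_i}\le-0.6\norm{X_i}_F,\qquad\norm{M_iU_i}_F^2\le\big((2w+o(1))\norm{U_i}_F+\norm{U_i}\big)^2\le2\norm{X_i}_F .
\]
Hence $\tr X(t)=\tr X_i+2u\inner{M_i}{X_i}+u^2\norm{M_iU_i}_F^2\le\tr X_i$ for $u\le1/4$. The lemma follows by induction. \hfill$\square$

\section{Proof of the Residual Dynamic}\label{app:res}

We prove Proposition~\ref{prop:res}. Let $V(t)$ have full column rank and satisfy $\dot V=\hat MV$, with $\hat M=\chi_u(M_n)$. Let $\Pi$ project onto its range. Then $\dot\Pi=(I-\Pi)\hat M\Pi+\Pi\hat M(I-\Pi)$ and $\frac d{dt}\frac12\log\det(V^\top V)=\tr(\hat M\Pi)$. For a fixed symmetric $S$ with eigenvalues $\omega_i$, and with entries taken in its eigenbasis,
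\begin{equation}\label{eq:bracket}
\begin{gathered}
\frac d{dt}\tr(S\Pi)=\inner{[S,\Pi]}{[\hat M,\Pi]},\\
\inner{[S,\Pi]}{[\chi_u(S),\Pi]}=\sum_{i,j}(\omega_i-\omega_j)\big(\chi_u(\omega_i)-\chi_u(\omega_j)\big)\Pi_{ij}^2\ \ge0 .
\end{gathered}
\end{equation}

For $t\le t_0$ the proposition is clear, because $X(t)=o(1)$. For $t\ge t_0$, let $d_0=\lceil d/L\rceil$, and let $V_0$ collect orthonormal eigenvectors of $N_0$ for its $d_0$ largest eigenvalues. By the semicircle law these eigenvalues are at least $2w-o(1)$. Take $V(t)=U(t)BV_0$, with $B$ from Lemma~\ref{lem:init}. Then $\norm{V(t_0)-V_0}=o(1)$. Since $\norm{N_0-W}_*\le\sqrt r$,
\begin{equation}\label{eq:edge}
\tr\big[(2w-W)\Pi\big]=o(d_0)
\end{equation}
at time $t_0$.

We show that~\eqref{eq:edge} persists. The matrix $Z=\hat M-\chi_u(W)=(I+uM_n)^{-1}(M_n-W)(I+uW)^{-1}$ satisfies $\norm Z_F\le C\zeta\sqrt d$. Also, $\frac12\le\chi_u'\le2$ on $[-2w,2w]$. By~\eqref{eq:bracket} with $S=W$,
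\[
\frac d{dt}\tr(W\Pi)\ge\tfrac12\norm{[W,\Pi]}_F^2-\norm{[W,\Pi]}_F\norm Z_F\ge-C\zeta^2d .
\]
The total time is at most $L^2$, and $\zeta^2dL^2=o(d_0)$. So~\eqref{eq:edge} holds throughout. Consequently,
\[
\tr(\hat M\Pi)\ge d_0\chi_u(2w)-2\tr\big[(2w-W)\Pi\big]-\sqrt{d_0}\norm Z_F\ge d_0\big(\chi_u(2w)-o(1)\big)>0 .
\]
Integrate this bound until time $t$, or until $\nu=1$ if that happens first; either takes time $O(L)$. Since $\sigma_i(V)\le\norm B\sigma_i(U)$,
\[
\frac1{d_0}\sum_{i\le d_0}\log\sigma_i(U(t))\ge\log\min\{1,\nu(t)\}-o(L).
\]
We may assume that $\norm\Delta_*\le1$. Then $\sigma_1(U)\le C$, and the same bound holds for the average over $r<i\le d_0$. By Weyl's inequality and the AM--GM inequality,
\[
\norm\Delta_*\ge\sum_{r<i\le d_0}\sigma_i(U)^2\ge(d_0-r)\min\{1,\nu^2\}\,d^{-o(1)} .
\]
Since $d_0=d^{1-o(1)}$, the proof is complete. \hfill$\square$

\section{Proofs of the Signal Dynamics}\label{app:dyn}

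\subsection{Preliminaries}

On $[0,\bar t]$ we have $\tr X\le C$ by Lemma~\ref{lem:bounded}, and therefore $c\le\psi\le C$. Since the run is fine, \eqref{eq:interp} and~\eqref{eq:model} give
\begin{equation}\label{eq:flow}
\dot U=(N+Z-\psi X)U,\qquad N(t)=W+\psi(t)\Xs,\qquad Z=Z^\top,\quad\norm{Z(t)}\le C\zeta .
\end{equation}
Let $\bar M=N-\psi X=W-\psi\Delta$. This is the negative gradient of $F$ with respect to $X$, so $\dot F=-2\norm{\bar MU}_F^2+O(\zeta)$. The function $F$ is bounded, and $|\dot\psi|\le C\norm{\dot U}_F$. By Cauchy--Schwarz,
\begin{equation}\label{eq:energy}
\int_0^{\bar t}\norm{\bar MU}_F^2\,dt\le C,\qquad\int_0^{\bar t}|\dot\psi|\,dt\le C\sqrt L .
\end{equation}

Number the sites of a chain by $0,1,2,\dots$, and let $\e$ be the coordinate vector of site $0$. Let $W_j$ be the block of $W$ on chain $j$, and put $H_j(\theta)=W_j+\theta\e\e^\top$. Then $N=\bigoplus_jH_j(\sigma_j\psi)$. The off-diagonal entries of $W_j$ lie in $[0,w]$, and the first $n$ of them equal $w-O(n/d)$.

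\begin{lemma}\label{lem:static}
Uniformly for bounded $\theta\ge0$, we have $\gamma(\theta)-o(1)\le\lambda_1(H_j(\theta))\le\gamma(\theta)$ and $\lambda_2(H_j(\theta))\le2w$. If $\theta\ge2w$, the top unit eigenvector $\phi$ satisfies $\inner\phi\e^2=1-w^2/\theta^2+o(1)$. In particular, $\lambda_j(N)\le\gamma(\sigma_j\psi)$ for $j\le r+1$.
\end{lemma}

\begin{proof}
Let $q=\min\{1,w/\theta\}$ and $x_l=q^l$. Then $H_j(\theta)x\le\gamma(\theta)x$ entrywise, which bounds the top eigenvalue of this nonnegative matrix. The truncation of $x$ to $n=\lceil\sqrt d\rceil$ sites has Rayleigh quotient at least $\gamma(\theta)-O(1/n+n/d)$. The bound on $\lambda_2$ follows from interlacing. For $\theta\ge2w$ the spectral gap is bounded below, so the normalized truncation is within $o(1)$ of $\pm\phi$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $\theta(\cdot)\ge0$ be bounded and measurable on an interval of length $O(L)$. For $t'\le t$, let $\Phi(t,t')$ be the propagator of $\dot x=H_j(\theta(t))x$, and let $G(t,t')=\e^\top\Phi(t,t')\e$. Then $G(t,t')\ge G(t,v)G(v,t')$ for $t'\le v\le t$, and
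\[
e^{2w(t-t')}\le L^9G(t,t'),\qquad\norm{\Phi(t,t')}\le L^9G(t,t'),\qquad\sigma_2(\Phi(t,t'))\le e^{2w(t-t')} .
\]
\end{lemma}

\begin{proof}
The propagator of a generator with nonnegative entries is nonnegative, and it is entrywise monotone in the generator. This gives the first claim. It also lets us bound $G$ from below by dropping $\theta$ and keeping only the first $n=\lceil L\rceil$ sites, with common weight $w-O(L/d)$. The adjacency matrix of a path on $n$ sites has top eigenvalue $2\cos\frac\pi{n+1}$, and the squared first coordinate of its top eigenvector is $\frac2{n+1}\sin^2\frac\pi{n+1}$. Hence
\begin{equation}\label{eq:free}
e^{2w(t-t')}\le CL^3G(t,t').
\end{equation}
Next, apply Duhamel's formula twice:
\begin{align*}
\Phi(t,t')={}&e^{(t-t')W_j}+\int_{t'}^t\theta(v)\,e^{(t-v)W_j}\e\e^\top e^{(v-t')W_j}\,dv\\
&+\iint_{t'\le v'\le v\le t}\theta(v)\theta(v')\,G(v,v')\,e^{(t-v)W_j}\e\e^\top e^{(v'-t')W_j}\,dv'\,dv .
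\end{align*}
Bound the norm of each exponential by~\eqref{eq:free} and use the first claim. This gives $\norm\Phi\le CL^8G\le L^9G$.

Finally, write $\wedge^2\Phi$ in the basis indexed by pairs of sites $l<l'$. A move to a neighboring site cannot reverse the order of a pair, and $l'$ is never zero. So the generator of $\wedge^2\Phi$ is a principal submatrix of the nonnegative matrix $H_j(\theta)\otimes I+I\otimes W_j$. By monotonicity, $\norm{\wedge^2\Phi}\le\norm{\Phi\otimes e^{(t-t')W_j}}\le\norm\Phi e^{2w(t-t')}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:signal}}

For $t\le t_0$ the first claim follows from Lemma~\ref{lem:init}. Let $t\ge t_0$, and regard $\psi$ and $Z$ in~\eqref{eq:flow} as given functions of time. Let $\Phi$ be the propagator of $N+Z$, and put $Y(t)=\Phi(t,t_0)U(t_0)$. We first find the singular values of $Y$, and then pass to $U$.

\paragraph{Step 1: One chain.} Let $\Phi_j$ and $G_j$ be as in Lemma~\ref{lem:chain} with $\theta=\sigma_j\psi$. We claim that
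\begin{equation}\label{eq:G}
\log G_j(t,t_0)=\int_{t_0}^t\gamma(\sigma_j\psi)\,dt'+o(L).
\end{equation}
The upper bound follows from Lemma~\ref{lem:static}. For the lower bound, cut $[t_0,t]$ into $O(L^{3/4})$ pieces of length at most $L^{1/4}$. On a piece of length $v$, replace $\theta$ by its minimum $\theta_-$. By monotonicity and Lemmas~\ref{lem:static} and~\ref{lem:chain}, the piece contributes a factor of at least $L^{-9}e^{v(\gamma(\theta_-)-o(1))}$ to $G_j$. By~\eqref{eq:energy}, the replacements change the integral by $O(L^{3/4})$. The factors $L^{-9}$ cost $O(L^{3/4}\log L)$ in the logarithm. This proves~\eqref{eq:G}.

\paragraph{Step 2: All chains, with the perturbation.} The lengths and the entries of the chains are nonincreasing in $j$, so $G_1\ge\dots\ge G_r$. Put $G_{r+1}(t,t')=e^{2w(t-t')}$, $\Gamma_j=G_1\cdots G_j$ and $\Phi^0=\bigoplus_j\Phi_j$. By Lemma~\ref{lem:chain}, $\sigma_j(\Phi^0)\le L^9G_j$ for $j\le r+1$. Hence $\norm{\wedge^j\Phi^0}\le L^{9j}\Gamma_j$ on every subinterval.

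On the $j$-th exterior power, $Z$ perturbs the generator by at most $Cj\zeta$ in norm. Expand $\wedge^j\Phi$ in its Dyson series around $\wedge^j\Phi^0$. The product of the values of $\Gamma_j$ on consecutive subintervals is at most $\Gamma_j(t,t_0)$. Therefore, on $[t_0,t]$ and for large $b$,
\begin{equation}\label{eq:dyson}
\norm{\wedge^j\Phi-\wedge^j\Phi^0}\le L^{9j}\Gamma_j\sum_{n\ge1}\frac{(C\zeta L^{9j+1})^n}{n!}=o(L^{-9j})\,\Gamma_j .
\end{equation}
In particular, $\norm{\wedge^jY}\le\alpha^j\Gamma_jd^{o(1)}$ for $j\le r+1$.

For the reverse bound, let $\xi_i$ be the unit vector on chain $i$ proportional to $e^{LH_i(\sigma_i/E_1)}\e$. It is nonnegative. By Lemma~\ref{lem:chain}, $\inner{\xi_i}\e\ge L^{-9}$ and $\norm{(I-\Pi_2)\xi_i}\le L^9e^{-(2w-w_2)L}$. Nonnegativity gives $\norm{\Phi_i\xi_i}\ge L^{-9}G_i$. The chains are orthogonal, so for $j\le r$,
\[
\norm{(\wedge^j\Phi^0)(\xi_1\wedge\dots\wedge\xi_j)}\ge L^{-9j}\Gamma_j .
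\]
By Lemma~\ref{lem:init}, $U(t_0)B\xi_i=\xi_i+O(\zeta^c)$. Combining this with~\eqref{eq:dyson}, we get $\norm{\wedge^j(YB)}\ge\frac12L^{-9j}\Gamma_j$ for large $b$. Thus $\norm{\wedge^jY}=\alpha^j\Gamma_jd^{o(1)}$ for $j\le r$. Taking ratios and using~\eqref{eq:G} and $t_0=o(L)$,
\begin{equation}\label{eq:Y}
\log\sigma_j(Y(t))=g_j(t)+o(L)\quad(j\le r),\qquad\log\sigma_{r+1}(Y(t))\le g_{r+1}(t)+o(L).
\end{equation}

\paragraph{Step 3: The Riccati equation.} By~\eqref{eq:flow}, $\dot X=(N+Z)X+X(N+Z)-2\psi X^2$. Differentiation and uniqueness of solutions show that
\[
X=YK^{-1}Y^\top,\qquad K(t)=I+2\int_{t_0}^t\psi\,Y^\top Y\,dt' .
\]
Since $K\succeq I$, we have $\sigma_j(U)\le\sigma_j(Y)$, and the first claim follows from~\eqref{eq:Y}. Moreover, $\frac d{dt}\log\det K=2\psi\tr X$. The generator $N+Z$ is bounded, so integrating over the last unit of time gives $K(\bar t)\succeq I+cY(\bar t)^\top Y(\bar t)$. Hence
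\[
\int_0^{\bar t}\psi\tr X\,dt\ge\frac12\sum_{j\le r}\log\big(1+c\,\sigma_j(Y(\bar t))^2\big),
\]
and~\eqref{eq:vol} follows from~\eqref{eq:Y}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:plateau}}

Write $\theta_j=\sigma_j\psi(t)$ and $k=k(t)$, and consider the bounded function
\[
D(t)=\sum_{j\le k}\gamma(\theta_j)-\psi\tr X .
\]
Inequality~\eqref{eq:vol} says that $\int_0^{\bar t}D\,dt\le o(L)$.

\paragraph{Step 1: $D=o(1)$ at most times.} Discard the times at which $\norm{\bar MU}_F>L^{-1/4}$. By~\eqref{eq:energy}, they have measure $O(\sqrt L)$. Also discard the times at which some $|g_j|\le\eps_dL$, where $\eps_d\to0$ so slowly that $\eps_dL$ tends to infinity and dominates the error term of Proposition~\ref{prop:signal}. Since $\dot g_j\ge2w$, these have measure $o(L)$. At the remaining times, $\sum_{i>k}\lambda_i(X)=o(1)$.

Fix such a time, and write $X=\sum_i\lambda_iv_iv_i^\top$. Then
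\[
\sum_i\lambda_i\norm{(N-\psi\lambda_i)v_i}^2=\norm{\bar MU}_F^2\le L^{-1/2}.
\]
Let $P$ project onto the $v_i$ with $i\le k$ and $\lambda_i>L^{-1/4}$. Each of them satisfies $\norm{(N-\psi\lambda_i)v_i}\le L^{-1/8}$. Therefore
\begin{equation}\label{eq:crit}
\norm{\psi X-NP}_*=o(1).
\end{equation}
By Ky Fan's inequality and Lemma~\ref{lem:static}, $D\ge2w(k-\operatorname{rank}P)-o(1)\ge-o(1)$. Together with the bound on $\int D$, this gives $\int|D|=o(L)$. After discarding a further set of measure $o(L)$, we have $D=o(1)$. Consequently,
\begin{equation}\label{eq:top}
\operatorname{rank}P=k,\qquad\tr(NP)=\sum_{j\le k}\gamma(\theta_j)+o(1).
\end{equation}

\paragraph{Step 2: The next eigenvalue is above the noise.} By~\eqref{eq:crit} and the symmetry of $X$, we have $\norm{[N,P]}=o(1)$. Hence $\bar M=(I-P)N(I-P)+o(1)$. For a unit vector $x$ with $Px=0$, Ky Fan's inequality for $P+xx^\top$ and~\eqref{eq:top} give $-2w\le x^\top Nx\le\gamma(\theta_{k+1})+o(1)$. So $\norm{\bar M}\le\gamma(\theta_{k+1})+o(1)$. Now $\psi\Delta=W-\bar M$ has unit Frobenius norm, and is within $o(1)$ of a matrix of rank at most $2r$ in that norm. It follows that
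\[
1\le\sqrt{2r}\,\big(2w+\gamma(\theta_{k+1})\big)+o(1).
\]
As $w\sqrt r\le1/20$, we get $\gamma(\theta_{k+1})\ge12w$, and so $\theta_{k+1}\ge11w$. In particular $k<r$.

\paragraph{Step 3: The value of $\psi$.} If $k\ge1$, then $g_k>0\ge g_{k+1}$, so $\sigma_k>\sigma_{k+1}$. By Step 2 and Lemma~\ref{lem:static}, $\lambda_k(N)-\lambda_{k+1}(N)\ge c$, and the top $k$ eigenvectors of $N$ are the top eigenvectors $\phi_1,\dots,\phi_k$ of the first $k$ chains. Hence~\eqref{eq:top} forces $P=\sum_{j\le k}\phi_j\phi_j^\top+o(1)$. By~\eqref{eq:crit}, $\psi X=\sum_{j\le k}\gamma(\theta_j)\phi_j\phi_j^\top+o(1)$ in Frobenius norm, which is also true for $k=0$. Up to $o(1)$, chain $j\le k$ contributes
\[
\gamma(\theta_j)^2+\theta_j^2-2\theta_j\gamma(\theta_j)\Big(1-\frac{w^2}{\theta_j^2}\Big)=2w^2+\frac{3w^4}{\theta_j^2}
\]
to $\norm{\psi\Delta}_F^2=1$. Therefore
\[
1=\psi^2E_{k+1}^2+2kw^2+3w^4\sum_{j\le k}\theta_j^{-2}+o(1).
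\]
Since $\theta_j\ge11w$ for $j\le k$, the number $x=\psi^2E_{k+1}^2$ is at least $0.99$. It solves~\eqref{eq:quad}, with index $k+1$, up to $o(1)$. Thus $x=x_{k+1}+o(1)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:local}}

We drop the index $n$. The matrix $\Delta$ is within nuclear distance $\delta$ of a matrix of rank at most $2r$, which gives the bound on $\norm\Delta_*$. The bounds on $F$ follow from $|\inner W\Delta|\le2w\norm\Delta_*$.

For the descent inequality, take $C_1\ge10$, and let $P$ project onto the top $r$ eigenvectors of $X$. Write $P^\perp=I-P$. On the range of $P$ we have $X\succeq\frac34\sigma_r$ and $P\Xs P\succeq\frac12\sigma_r$. Since $\Xs$ has rank $r$, its Schur complement vanishes:
\[
P^\perp\Xs P^\perp=P^\perp\Xs P\,(P\Xs P)^{\dagger}\,P\Xs P^\perp,\qquad\text{where}\quad P^\perp\Xs P=-P^\perp\Delta P .
\]
Hence $\norm{P^\perp\Delta P^\perp}_F\le\delta+2\tau^2/\sigma_r\le0.6\tau$. From $\tau^2\le2\norm{\Delta P}_F^2+\norm{P^\perp\Delta P^\perp}_F^2$ we get $\norm{\Delta P}_F\ge\tau/2$. With $\bar M=W-\Delta/\tau$,
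\[
\norm{\bar MU}_F^2\ge\tfrac34\sigma_r\norm{\bar MP}_F^2\ge\tfrac34\sigma_r\big(\tfrac12-2w\sqrt r\big)^2\ge0.12\,\sigma_r .
\]
Moreover $\norm\Delta_*\le C\tau$, so $\norm{M-\bar M}\le C\zeta$ by~\eqref{eq:model}. The step changes $X$ by $H=h(MX+XM)+h^2MXM$, and $\norm H_*\le Ch$. Therefore
\[
F_{n+1}-F_n\le-\inner{\bar M}H+\frac{\norm H_F^2}{2\tau}\le-2h\norm{\bar MU}_F^2+Ch\Big(\zeta+h+\frac1{C_1}\Big).
\]
For large $C_1$, the right-hand side is at most $-\sigma_rh/5$. \hfill$\square$

\end{document}
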